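# Asymptotic Normality and Sharp Consistency Conditions for the Autoregressive Estimator of Hawkes Link Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eichler, Dahlhaus and Dueck (2017) estimated the link functions of a multivariate Hawkes process, observed on $[0,T]$, by fitting an autoregression of order $k$ to the counts in bins of width $h$. They obtained consistency for Lipschitz link functions when $k^2/T\to0$ and left asymptotic normality open. We show that the estimated coefficients are asymptotically independent and normal at the rate $\sqrt{Th}$ for all bounded link functions satisfying the stability condition. This holds whenever $h\to0$, $Th\to\infty$ and $1\le kh=o(T/\log^9T)$, and the upper limit is optimal up to the logarithm. Within this range, and for $kh\to\infty$, the estimator is consistent in $L^1$ if and only if $k^2h/T\to0$, and in $L^2$ if and only if $k/T\to0$. We also find the limit law of the maximal error, which gives simultaneous confidence bands and a test for Granger non-causality.

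## 1. Introduction

The mutually exciting point processes of Hawkes (1971) are a standard model for interacting streams of events, such as earthquakes, neural spikes or trades. Their conditional intensity is
$$\lambda(t)=\nu+\int_{(-\infty,t)}\phi(t-s)\,dN(s),\tag{1.1}$$
with a vector $\nu$ of baseline rates and a matrix $\phi$ of link functions. Eichler, Dahlhaus and Dueck (2017), abbreviated EDD below, showed that the nonzero entries of $\phi$ are the edges of the Granger causality graph. To estimate $\phi$, they counted events in bins of width $h$ and regressed each vector of counts on its $k$ predecessors. Their main theorem asserts consistency for Lipschitz link functions with $\|\phi(s)\|\le C/s$, provided that
$$kh\to\infty,\qquad kh^2\to0,\qquad k^2/T\to0.\tag{1.2}$$
They conjectured asymptotic normality and asked for a test of the hypothesis that a link function vanishes.

The same estimator was proposed by Kirchner (2017). His central limit theorem concerns an integer-valued autoregression of fixed order, and is applied to Hawkes processes as an approximation. Bacry and Muzy (2016) solve the corresponding Wiener–Hopf equation in continuous time. For link functions of bounded support, oracle inequalities are due to Reynaud-Bouret and Schbath (2010) and Hansen et al. (2015), and posterior contraction rates to Donnet et al. (2020). Tests for link functions of parametric form were given by Wang et al. (2020) and Lotz (2024). The closest distributional result in the nonparametric model is the Bernstein–von Mises theorem of Duverger and Rousseau (2026). It treats smooth functionals such as $\int\phi_{ij}$, under a known bound on the support. We know of no limit theorem for the values of the estimated link functions or for their maximal error.

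For a fixed time series of length $n$, Berk (1974) and Lewis and Reinsel (1985) proved normality of autoregressive fits when $k^3/n\to0$. Jirak (2012) obtained simultaneous bands for orders growing like a power of $n$. These results do not apply to bin counts, whose standardized moments diverge as $h\to0$. There is a second obstacle. Here $n\sim T/h$, and the tail condition of EDD bounds the truncation error by $C/(kh)$. This bound is negligible compared with the standard deviation $(Th)^{-1/2}$ only if $k^2/n\to\infty$.

In this paper we derive the limit theory for orders up to $k=o(n/\log^9T)$. We show that, up to a small nonrandom shift, the error of each coefficient is asymptotically proportional to that of one bin of the cross-correlation histogram. The behaviour of that histogram at fixed lags goes back to Brillinger (1976). The main new step is a moment bound for single entries of all the terms in the Neumann series of the inverse sample covariance matrix.

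Section 2 collects the facts about Hawkes processes that we need. Section 3 contains the limit theorem, the conditions for consistency and the application to Granger causality graphs. Section 4 comments on what remains open. The main theorem is proved in the appendix.

## 2. Multivariate Hawkes processes

Let $N=(N_1,\dots,N_d)^\top$ be the stationary point process with intensity (1.1), and write $N_i(T)=N_i((0,T])$. The following assumption is in force throughout.

**Assumption 2.1.** All $\nu_i$ are positive. The functions $\phi_{ij}$ are nonnegative, bounded and integrable, and vanish on $(-\infty,0]$. The spectral radius of $\int\phi$ is less than one.

We write $\|\cdot\|$ for the spectral norm and $\|f\|_r$ for the $L^r$ norm of $\|f(\cdot)\|$. Constants $C$ depend only on $d$, $\nu$ and $\phi$ unless stated otherwise.

The process $N$ is a Poisson cluster process (Hawkes and Oakes, 1974). Ancestors of type $i$ arrive at rate $\nu_i$, and each starts an independent multitype Galton–Watson tree $\mathcal C$. Given the tree and its types, the delays between parents and children are independent. For a parent of type $j$ and a child of type $i$, the delay has the bounded density $\phi_{ij}/\int\phi_{ij}$. The size of the tree has a finite exponential moment (Hansen et al., 2015, Lemma 1), so that
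$$\mathbb E|\mathcal C|^r\le C^rr!,\qquad r=1,2,\dots\tag{2.1}$$

The mean intensity is $p=(I-\int\phi)^{-1}\nu$. Put $D=\operatorname{diag}(p)$, $\psi=\sum_{m\ge1}\phi^{*m}$ and $\check f(s)=f(-s)^\top$. The covariance density $q(s)$ of $dN(t+s)$ and $dN(t)$ is given by
$$D\delta_0+q=(I\delta_0+\psi)D*(I\delta_0+\check\psi)\tag{2.2}$$
(Hawkes, 1971; Bacry and Muzy, 2016). Thus $q$ is nonnegative, bounded and integrable. Convolving (2.2) from the left with $I\delta_0-\phi$ gives
$$q(s)=\phi(s)D+(\phi*q)(s),\qquad s>0.\tag{2.3}$$

Regularity will enter only through bounds on the bias. To state them, let
$$\|f\|_*=\inf\{\|f_1\|_1+\|f_2\|_\infty:f=f_1+f_2\},\qquad \omega_f(h)=\sup_{|y|\le h}\|f(\cdot+y)-f\|_*.$$
For every integrable $f$ we have $\omega_f(h)\to0$ as $h\to0$. If $\phi$ has bounded variation, then $\omega_\phi(h)=O(h)$. If $\phi$ is Hölder continuous of order $\beta\le1$ on $(0,\infty)$, then $\omega_\phi(h)=O(h^\beta)$. Convolution with $g$ multiplies $\omega_f$ by at most $\|g\|_1$. Hence (2.2) and $\psi=\phi+\phi*\psi$ imply $\omega_q\le C\omega_\phi$.

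## 3. Nonparametric estimation and inference

Let $Y_t=N(((t-1)h,th])$, $n=\lfloor T/h\rfloor-k$ and $H=kh$. The estimator of EDD minimizes
$$\sum_{t=k+1}^{k+n}\Big\|Y_t-h\hat\nu-h\sum_{u=1}^k\hat\phi_uY_{t-u}\Big\|^2$$
over $\hat\nu\in\mathbb R^d$ and $\hat\phi_1,\dots,\hat\phi_k\in\mathbb R^{d\times d}$. We shall see that the minimizer is unique with probability tending to one. The estimated link function is $\hat\phi(s)=\hat\phi_{\lceil s/h\rceil}$ for $0<s\le H$, and zero elsewhere.

With $\Lambda(y)=(1-|y|)_+$, define the discretization of a function $f$ by
$$f^h(z)=\int f(s)\Lambda(s/h-z)\,ds,\qquad z\in\mathbb Z.$$
Since $\sum_z\Lambda(y-z)=1$, we have $\sum_z\|f^h(z)\|\le\|f\|_1$. Also $\|f^h(z)\|\le h\|f\|_\infty$.

For an index $a=(i,j,u)$ with $1\le i,j\le d$ and $1\le u\le k$, let $\hat\phi_a$ be the $(i,j)$ entry of $\hat\phi_u$. Let $\bar\phi_a=\phi^h_{ij}(u)/h$, which is an average of $\phi_{ij}$ over $[uh-h,uh+h]$. Finally set
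$$\mu_a=p_ip_j+\frac{q^h_{ij}(u)}h,\qquad \sigma_a^2=\frac{\mu_a}{p_j^2},\qquad \hat\sigma_a^2=\frac{T}{hN_j(T)^2}\sum_{t=k+1}^{k+n}Y_{i,t}Y_{j,t-u}.$$
The $\mu_a$ are uniformly bounded away from zero and infinity. We write $\zeta$ for a standard normal variable and $F_K(x)=\mathbb P(|\zeta|\le x)^K$.

**Theorem 3.1.** *Let $h=h_T$ and $k=k_T$ satisfy*
$$h\to0,\qquad Th\to\infty,\qquad 1\le H=o(T/\log^9T).\tag{3.1}$$
*Then there are nonrandom numbers $b_a=b_{a,T}$ with*
$$\max_a|b_a|=O(\varepsilon_T),\qquad \varepsilon_T=h+\omega_\phi(h)+\|\phi1_{(H,\infty)}\|_*+H/T,$$
*and with $h\sum_a|b_a|\to0$ if $H\to\infty$, such that the variables*
$$\xi_a=\sqrt{Th}\,(\hat\phi_a-\bar\phi_a-b_a)/\sigma_a$$
*have the following properties.*

*(i) For fixed $r$ and distinct indices $a_1,\dots,a_r$, which may depend on $T$, the vector $(\xi_{a_1},\dots,\xi_{a_r})$ converges in distribution to $\mathcal N(0,I_r)$.*

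*(ii) If $H\to\infty$, then for all $i,j$ and $1\le r<\infty$,*
$$\frac1k\sum_{u=1}^k|\sigma_{iju}\xi_{iju}|^r\xrightarrow{P}(p_i/p_j)^{r/2}\,\mathbb E|\zeta|^r.$$

*(iii) Suppose in addition that*
$$\big(h+(Th)^{-1}\big)\log^{18}T\to0.\tag{3.2}$$
*Then $\max_a|\hat\sigma_a/\sigma_a-1|=o_P(1/\log T)$, and for all nonempty index sets $\mathcal A=\mathcal A_T$,*
$$\sup_x\Big|\mathbb P\Big(\max_{a\in\mathcal A}|\xi_a|\le x\Big)-F_{|\mathcal A|}(x)\Big|\to0.$$

*The limit laws in (i) and (iii) remain valid when $\hat\sigma_a$ replaces $\sigma_a$ in the definition of $\xi_a$.*

The condition $Th\to\infty$ says that the expected number of pairs of events at a given lag diverges. The upper limit for $H$ cannot be raised by more than the logarithmic factor: for $H>T/(d+1)$ there are more regressors than observations.

The density of $F_K$ is bounded both by $C(1+x)$ and by $Ke^{-x^2/2}$, and hence by $C\sqrt{\log 2K}$. Since eventually $k\le T^2$, we obtain a fact that will be used several times:
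$$\text{the limit law in (iii) is unaffected if the maximum is changed by }o_P(\log^{-1/2}T).\tag{3.3}$$

Our second theorem determines when the estimated link functions are consistent.

**Theorem 3.2.** *Assume (3.1) and $H\to\infty$. For $1\le r<\infty$ and $c_r=(\mathbb E|\zeta|^r)^{1/r}$,*
$$\|\hat\phi_{ij}-\phi_{ij}\|_r=\Big(c_r\sqrt{p_i/p_j}+o_P(1)\Big)\frac{H^{1/r}}{\sqrt{Th}}+o_P(1).$$
*In particular, $\hat\phi$ is consistent in $L^1$ if and only if $k^2h/T\to0$, and in $L^2$ if and only if $k/T\to0$. In the first case $\hat\nu$ is consistent as well.*

*Proof.* On $(0,H]$, the step function with values $\bar\phi_a$ has $L^1$ distance at most $C\sup_{|y|\le2h}\|\phi(\cdot+y)-\phi\|_1$ from $\phi$. Therefore the step function $\tilde\phi$ with values $\bar\phi_a+b_a$, extended by zero, converges to $\phi$ in $L^1$. It is uniformly bounded, so it also converges in $L^r$. Since
$$\|\hat\phi_{ij}-\tilde\phi_{ij}\|_r^r=H(Th)^{-r/2}\,k^{-1}\sum_u|\sigma_{iju}\xi_{iju}|^r,$$
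the expansion follows from Theorem 3.1(ii).

Next, $\hat\nu=\hat p_0-h\sum_{u=1}^k\hat\phi_u\hat p_u$ with $\hat p_u=(nh)^{-1}\sum_tY_{t-u}$. Every $\hat p_u$ lies componentwise between $N((H,nh])/(nh)$ and $N(T)/(nh)$, and both bounds tend to $p$ in probability. Consistency in $L^1$ thus gives $\hat\nu\to(I-\int\phi)p=\nu$ in probability. ∎

Conditions (1.2) imply $h\to0$ and $H^2/(Th)=k^2h/T\to0$, and hence (3.1). So Theorem 3.2 contains the consistency theorem of EDD. It removes their smoothness and tail assumptions and the condition $kh^2\to0$, and it replaces $k^2/T\to0$ by the exact condition.

For the class of link functions considered by EDD, a single choice of the lag window gives the conjectured normal limit, centred at $\phi$ itself. Let $c_\alpha(K)$ be the solution of $F_K(x)=1-\alpha$.

**Corollary 3.3.** *Let $\phi$ be Hölder continuous of order $\beta\in(0,1]$ on $(0,\infty)$, with $\|\phi(s)\|\le C/s$. Choose $k=\lceil\sqrt T/h\rceil$.*

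*(i) If $Th\to\infty$ and $Th^{1+2\beta}\to0$, then for $s>0$*
$$\sqrt{Th}\,\big(\hat\phi_{ij}(s)-\phi_{ij}(s)\big)\xrightarrow{\mathcal D}\mathcal N\Big(0,\frac{p_ip_j+q_{ij}(s)}{p_j^2}\Big).$$
*The convergence holds jointly for finitely many distinct triples $(i,j,s)$, with independent limits.*

*(ii) If (3.2) holds and $Th^{1+2\beta}\log T\to0$, then with probability tending to $1-\alpha$,*
$$|\hat\phi_{ij}(s)-\phi_{ij}(s)|\le c_\alpha(d^2k)\,\hat\sigma_{ij\lceil s/h\rceil}/\sqrt{Th}\qquad\text{for all }i,j\text{ and }0<s\le H.$$

*(iii) If $h=(\log T/T)^{1/(1+2\beta)}$, then $\|\hat\phi-\phi\|_\infty=O_P\big((\log T/T)^{\beta/(1+2\beta)}\big)$.*

*Proof.* Here $\varepsilon_T=O(h^\beta+T^{-1/2})$, and $\|\tilde\phi-\phi\|_\infty$ is of the same order. By (2.3), $q$ is continuous on $(0,\infty)$, so $q^h(\lceil s/h\rceil)/h\to q(s)$. Now apply Theorem 3.1 and (3.3), noting that $\max_a|\xi_a|=O_P(\sqrt{\log T})$ under (3.2). ∎

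### 3.1. Application to Granger causality graphs

The Granger causality graph lacks the edge $j\to i$ exactly when $\phi_{ij}=0$ almost everywhere. We test this hypothesis with
$$M_{ij}=\sqrt{Th}\,\max_{1\le u\le k}|\hat\phi_{iju}|/\hat\sigma_{iju}.$$
All $d^2$ statistics are obtained from one least squares fit.

**Corollary 3.4.** *Assume (3.1), (3.2), $H\to\infty$ and $\varepsilon_T\sqrt{Th\log T}\to0$. Then $\mathbb P(M_{ij}>c_\alpha(k))$ tends to $\alpha$ if the edge $j\to i$ is absent, and to one if it is present. The graph with edges $\{j\to i:M_{ij}>\log T\}$ equals the Granger causality graph with probability tending to one.*

*Proof.* If the edge is absent, all $\bar\phi_{iju}$ vanish. Theorem 3.1(iii) and (3.3) then give the level and show that $M_{ij}=O_P(\sqrt{\log T})$. If the edge is present, then $\int_0^L\phi_{ij}>0$ for some fixed $L$, so $\max_u\bar\phi_{iju}$ stays bounded away from zero. Hence $M_{ij}\ge\sqrt{Th}/C$ with probability tending to one, and this exceeds both thresholds by (3.2). ∎

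The assumptions hold, for example, in the setting of Corollary 3.3(ii).

## 4. Concluding remarks

We have determined the pointwise, integrated and maximal errors of the autoregressive estimator for nearly all lag windows for which it is defined. The variance contains the term $q_{ij}$, which reflects the conditional heteroscedasticity of the counts. This term can be positive when $\phi_{ij}=0$, so it also matters for testing.

We have not optimized the powers of the logarithm in (3.1) and (3.2), and we do not treat the case where $H$ is proportional to $T$. The bias is bounded but not expanded. For this reason the bands require undersmoothing, and our rates do not improve beyond Lipschitz smoothness. Inhibition is excluded because the proof uses the cluster representation.

## Appendix A. Proofs

Assume (3.1) and put $\eta=\sqrt{k/n}\sim\sqrt{H/T}$. We take $T$ so large that $h\le1$, $k\le n\le T^2$ and $nh^2\ge1$. Then
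$$\eta\le1\le H,\qquad \eta/H\le k^{-1/2},\qquad 1/n\le1/k\le h.\tag{A.1}$$
For a random variable $X$ we write $|X|_\ell=(\mathbb E|X|^\ell)^{1/\ell}$.

Let $x_t=(Y_t-hp)/\sqrt h$. Its covariance function is
$$\gamma(z)=\mathbb Ex_{t+z}x_t^\top=D1_{\{z=0\}}+q^h(z).$$
With $t,t'$ ranging over $k+1,\dots,k+n$, put $\bar x_u=n^{-1}\sum_tx_{t-u}$ and $W_{tt'}=1_{\{t=t'\}}-1/n$. The sample covariance matrix $S$ has the $d\times d$ blocks
$$S_{uv}=\frac1n\sum_{t,t'}W_{tt'}\,x_{t-u}x_{t'-v}^\top,\qquad0\le u,v\le k.$$
Let $\Sigma=\mathbb ES$ and $\Delta=S-\Sigma$. Let $G$ be the inverse of $(\Sigma_{uv})_{1\le u,v\le k}$, extended by zeros in block row and block column $0$. Its existence is part of Lemma A.3.

For a block matrix $A$ define
$$w_A(z)=\max_{v-u=z}\|A_{uv}\|,\qquad\|A\|_h=\sum_zw_A(z)+h^{-1}\max_{z\ne0}w_A(z).$$
This norm dominates the spectral norm and is invariant under transposition. It is submultiplicative, because $w_{AB}\le w_A*w_B$ and, for $z\ne0$,
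$$(w_A*w_B)(z)\le w_A(0)w_B(z)+\max_{y\ne0}w_A(y)\sum_yw_B(y).$$

The proof of Theorem 3.1 uses six lemmas. The first rests on the representation of cumulants by clusters, as in Jovanović et al. (2015).

**Lemma A.1.** *For $r\ge2$ and types $i_1,\dots,i_r$, the cumulant $\kappa(t_1,\dots,t_r)=\operatorname{cum}(x_{i_1,t_1},\dots,x_{i_r,t_r})$ is nonnegative and has the following properties.*

*(i) The sum of $\kappa$ over $t_2,\dots,t_r$, with $t_1=0$, is at most $C^rr!\,h^{1-r/2}$.*

*(ii) Let $\epsilon_l\in\{0,\pm1\}$ with $\sum_l\epsilon_l=0$, and let $z\ne0$. The same sum, restricted to $\sum_l\epsilon_lt_l=z$, is at most $C^rr!\,h^{2-r/2}$.*

*(iii) For $a=(i,j,u)$ and $a'=(i',j',u')$,*
$$\sum_t\Big|\operatorname{cum}(x_{i,t},x_{j,t-u},x_{i',0},x_{j',-u'})-1_{\{t=0,\,a=a'\}}\,q^h_{ij}(u)/h\Big|\le Ch.$$

*Proof.* Let $\tau_v$ be the birth time of $v\in\mathcal C$ relative to the ancestor, and let $\mathbb E_i$ refer to an ancestor of type $i$. The formula for joint cumulants of sums over a Poisson process gives
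$$h^{r/2}\kappa(t_1,\dots,t_r)=\sum_i\nu_i\,\mathbb E_i\sum_{v_1,\dots,v_r}\int\prod_{l=1}^r1\{\lceil(y+\tau_{v_l})/h\rceil=t_l\}\,dy.$$
Here $v_l$ ranges over the vertices of type $i_l$, and repetitions are allowed. After summation over $t_2,\dots,t_r$ the integral equals $h$. So (i) follows from (2.1).

For (ii), fix the tree and $v_1,\dots,v_r$, and let $c_v=\sum_{l:v_l=v}\epsilon_l$. If all $c_v$ vanish, then $\sum_l\epsilon_lt_l=0$ and there is no contribution. Otherwise take a vertex $v$ of maximal depth with $c_v\ne0$. It is not the root, since $\sum_vc_v=0$. The delay between $v$ and its parent enters $\sum_l\epsilon_l\tau_{v_l}$ with the nonzero integer coefficient $c_v$. The restriction forces $|\sum_l\epsilon_l\tau_{v_l}-zh|\le rh$, which has probability at most $Crh$ given the other delays.

In (iii), a quadruple of vertices contributes only if $\tau_{v_1}-\tau_{v_2}$ and $\tau_{v_3}-\tau_{v_4}$ are positive and lie within $h$ of $uh$ and $u'h$, respectively. If $\{v_1,v_2\}=\{v_3,v_4\}$, this forces $v_1=v_3$, $v_2=v_4$, $t=0$ and $a=a'$. Such quadruples contribute $h^{-2}\operatorname{cov}(Y_{i,0},Y_{j,-u})=q^h_{ij}(u)/h$.

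For all other quadruples, the paths from $v_1$ to $v_2$ and from $v_3$ to $v_4$ are different. Integrate first over the delay of an edge that lies on only one path, and then over a delay on the other path. The two conditions thus have probability at most $Ch^2$, and the total contribution is at most $Ch^{-2}\cdot h\cdot h^2$. ∎

**Lemma A.2.** *Let $f,g$ be bounded and integrable, and let $e=(f*g)^h-f^h*g^h$. Then $\sum_z\|e(z)\|\to0$ as $h\to0$, and $\max_z\|e(z)\|\le h(\|f\|_1+\|f\|_\infty)\,\omega_g(h)$.*

*Proof.* Inserting $\sum_u\Lambda(\cdot/h-u)=1$ next to $f$ gives
$$e(z)=\int_{-h}^h\Lambda(y/h)\sum_uf(uh+y)\,\big(g(\cdot-y)-g\big)^h(z-u)\,dy.$$
Moreover $\int\Lambda(y/h)\sum_u\|f(uh+y)\|\,dy=\|f\|_1$. Hence $\sum_z\|e(z)\|\le\|f\|_1\sup_{|y|\le h}\|g(\cdot-y)-g\|_1$, which tends to zero. If $g(\cdot-y)-g=g_1+g_2$, the sum over $u$ in the display has norm at most
$$\|f\|_\infty\|g_1\|_1+h\|g_2\|_\infty\sum_u\|f(uh+y)\|.$$
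Taking the infimum over decompositions and integrating proves the second claim. ∎

The next proof adapts the finite section method for Toeplitz matrices (Böttcher and Silbermann, 1999) so that it is uniform in $h$.

**Lemma A.3.** *For large $T$ the matrix $G$ exists, and the following hold.*

*(i) $\|\Sigma\|_h+\|G\|_h\le C$, and $\|G_{uv}-D^{-1}1_{\{u=v\}}\|\le Ch$ for $1\le u,v\le k$.*

*(ii) $\max_{1\le u\le k}\|(\Sigma G)_{0u}-\phi^h(u)\|\le Ch\varepsilon_T$. If $H\to\infty$, the sum of these norms over $u$ tends to zero.*

*Proof.* Let $\Gamma=(\gamma(v-u))_{1\le u,v\le k}$. The Fourier transform of $I\delta_0+\psi$ has an inverse of norm at most $1+\|\phi\|_1$. So the Fourier transform of (2.2) is bounded below by $I/C$, and Parseval's identity gives $\operatorname{var}\int f^\top dN\ge\|f\|_2^2/C$. Applied to step functions, this yields $\|\Gamma^{-1}\|\le C$.

Define a bounded and integrable function $g$ by
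$$D^{-1}\delta_0+g=(I\delta_0-\check\phi)D^{-1}*(I\delta_0-\phi).$$
By (2.2), $Dg+qD^{-1}+q*g=0$. With $P_{uv}=D^{-1}1_{\{u=v\}}+g^h(v-u)$ we therefore have $\Gamma P=I-E-K$, where
$$E_{uv}=\big((q*g)^h-q^h*g^h\big)(v-u),\qquad K_{uv}=\sum_{w\notin\{1,\dots,k\}}q^h(w-u)g^h(v-w).$$
Lemma A.2 shows that $\|E\|_h\to0$. Write $K=K_1+K_2$, where $K_1$ keeps the block columns within distance $L/h$ of $0$ or $k+1$. Then $\|K_2\|_h\le C\int_{|s|>L-1}\|g(s)\|\,ds$, and we fix $L$ so that this is at most $1/4$. For large $T$, the matrix $F=I-E-K_2$ satisfies $\|F^{-1}\|_h\le2$.

From $\Gamma P=F-K_1$ we get $\Gamma^{-1}=(P+\Gamma^{-1}K_1)F^{-1}$. Substituting the transpose of this identity into its right-hand side gives
$$\Gamma^{-1}=PF^{-1}+(F^{-1})^\top\big(P^\top K_1+K_1^\top\Gamma^{-1}K_1\big)F^{-1}.$$
Here $\|P\|_h+\|K_1\|_h\le C$, and all blocks of $K_1$ are $O(h)$. The columns of $K_1$ thus have squared Euclidean norm $O(h)$, so all blocks of $K_1^\top\Gamma^{-1}K_1$ are $O(h)$. Only $O(1/h)$ diagonals of this matrix are nonzero. Hence $\|\Gamma^{-1}\|_h\le C$.

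The differences $\Sigma_{uv}-\gamma(v-u)=-\mathbb E\bar x_u\bar x_v^\top$ are uniformly $O(1/n)$. They form a matrix whose norm $\|\cdot\|_h$ is $O(\eta^2)=o(1)$. A Neumann series now gives the existence of $G$ and the first bound in (i). The second bound follows from
$$G_{uv}-D^{-1}1_{\{u=v\}}=-D^{-1}\sum_{w=1}^k(\Sigma_{uw}-D1_{\{u=w\}})G_{wv},$$
since every bracket on the right is $O(h)$.

For (ii), we have $(\Sigma G)_{0u}-\phi^h(u)=\sum_{v=1}^k\varrho_vG_{vu}$, where $\varrho_v=\Sigma_{0v}-\sum_{w=1}^k\phi^h(w)\Sigma_{wv}$. By (2.3),
$$\varrho_v=\big((\phi*q)^h-\phi^h*q^h\big)(v)+\phi^h(0)q^h(v)+\sum_{w>k}\phi^h(w)q^h(v-w)+O(1/n).$$
The four terms are bounded by $Ch\omega_\phi(h)$, $Ch^2$, $Ch\|\phi1_{(H,\infty)}\|_*$ and $Ch/T$. Their norms, summed over $v$, are $o(1)$, $O(h)$, $O(\int_H^\infty\|\phi\|)$ and $O(\eta^2)$. Both claims now follow from (i). ∎

The next lemma is the central step. Counting solutions of linear equations in a moment expansion is familiar from random Toeplitz matrices (Bryc et al., 2006). Here we need an additional factor $k^{-1/2}$ for individual entries, in the presence of large cumulants. The device of a random ordering is borrowed from the probabilistic proof of Turán's theorem (Alon and Spencer, 2008).

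**Lemma A.4.** *Let $m\ge1$, let $A_0,\dots,A_m$ be nonrandom with $\|A_l\|_h\le1$, and let $Q=A_0\Delta A_1\cdots\Delta A_m$.*

*(i) $\|\mathbb EQ\|_h\le(Cm^2\eta)^m$.*

*(ii) If $R$ is an entry of $Q_{uv}$ with $u\ne v$, then for even $\ell$*
$$|R-\mathbb ER|_\ell\le(Cm^2\ell^2\eta)^m\,k^{-1/2}.$$

*Proof. Step 1: expansion.* We suppress the component indices, which contribute $d^{2m}$ terms. An entry of $Q_{uv}$ is then
$$R=n^{-m}\sum A_0(u,u_1)\prod_{l=1}^mW_{t_lt_l'}\big[x_{\tau_l}x_{\tau_l'}-\mathbb Ex_{\tau_l}x_{\tau_l'}\big]A_l(u_l',u_{l+1}).$$
The sum is over all $u_l,u_l',t_l,t_l'$, and $u_{m+1}=v$, $\tau_l=t_l-u_l$, $\tau_l'=t_l'-u_l'$.

Multiply $\ell$ *copies* of this sum, taking $\ell=1$ for (i). The product has $M=m\ell$ brackets, each with two *slots*, the occurrences of $x$ at times $\tau_l$ and $\tau'_l$. Give the first slot of a bracket the sign $+1$ and the second the sign $-1$.

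By the moment–cumulant formula and inclusion–exclusion, the expectation is a sum of products of cumulants over the partitions $\pi$ of the slots such that

- (a) no class is a singleton;
- (b) no class consists of exactly the two slots of one bracket.

For $\mathbb E(R-\mathbb ER)^\ell$, a second inclusion–exclusion adds the condition that

- (c) every copy shares a class with another copy.

Fix $\pi$. Form the multigraph whose vertices are the classes and whose edges are the brackets, and let $c$ be its number of components. For a slot $s$, let $r_s$ be the size of its class and $\bar r_s$ the number of slots in its component. By (a) and (b), $r_s\ge2$ and $\bar r_s\ge4$.

*Step 2: change of variables.* Call the $2m+1$ factors $A_l(\cdot,\cdot)$ and $W_{t_lt_l'}$ of a copy its *links*. The *state* of a link is its second index minus its first. For a class $B$, let $y_B$ be the time of its first slot. The state of $B$ is the vector of offsets of the times of its slots from $y_B$. The states and $y=(y_B)$ together determine all summation indices, successively along each copy.

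Each link and each cumulant is bounded in absolute value by a weight that depends only on its state. The weights of a link sum to at most $3$, and are at most $h$ at each nonzero state. For $W$ this follows from (A.1). By Lemma A.1(i), the weights of a class $B$ sum to at most $C^{|B|}|B|!\,h^{1-|B|/2}$.

For a copy $\alpha$, let $\partial_\alpha(B)$ be the sum of the signs of its slots in $B$. Since $u_l'-u_l=(t_l'-t_l)+(\tau_l-\tau_l')$, telescoping along the copy gives
$$v-u=\sum_oz_\alpha(o)+\sum_B\partial_\alpha(B)\,y_B.\tag{A.2}$$
Here $o$ runs over the links of $\alpha$ and the classes that meet $\alpha$. For a link, $z_\alpha(o)$ is its state. For a class, $z_\alpha(o)$ is the signed sum of the offsets of those slots that belong to $\alpha$. The vector $\partial_\alpha$ sums to zero over each component. We call $\alpha$ *balanced* if $\partial_\alpha=0$.

*Step 3: summation over $y$.* Fix the states and choose a rooted spanning forest. Each root has at most $2n$ possible values of $y_B$. Along each of the $|\pi|-c$ forest edges, the increment of $y$ has at most $2k+1$ possible values, because $|u_l'-u_l|\le k$. The equations (A.2) involve $y$ only through these increments. If $\rho$ is the rank of the vectors $\partial_\alpha$, the number of solutions is therefore at most
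$$(2n)^c(3k)^{|\pi|-c-\rho}.$$

For each unbalanced $\alpha$ choose a class $B_\alpha$ with $\partial_\alpha(B_\alpha)\ne0$, and put
$$\chi_\alpha=1/\#\{\alpha':\partial_{\alpha'}(B_\alpha)\ne0\}\ge1/|B_\alpha|.$$
Order the copies uniformly at random. Select $\alpha$ if it comes first among the copies $\alpha'$ with $\partial_{\alpha'}(B_\alpha)\ne0$. A selected vector is not in the span of its predecessors, and $\alpha$ is selected with probability $\chi_\alpha$. Hence $\rho\ge\sum_{\alpha\text{ unbalanced}}\chi_\alpha$.

*Step 4: summation over the states.* Without restrictions, the total weight of the states is at most $C^Mh^{|\pi|-M}\prod_B|B|!$. Now let $u\ne v$. For a balanced copy $\alpha$, equation (A.2) involves only states, and $z_\alpha(o_\alpha)\ne0$ for some $o_\alpha$. We fix the choice of all $o_\alpha$, at the cost of a factor $(4m+1)^\ell\le C^M$.

Let $r_\alpha$ be the size of the largest class that meets $\alpha$, and put $\chi_\alpha=1/\lfloor r_\alpha/2\rfloor$. A balanced copy has at least two slots in every class it meets. So $o_\alpha$ occurs in the equations of at most $1/\chi_\alpha$ balanced copies.

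Order the balanced copies, and select $\alpha$ if $o_\alpha$ occurs in no earlier equation. Averaging over orders shows that some order selects at least $\sum_{\alpha\text{ balanced}}\chi_\alpha$ copies. Keep only the equations of these copies, and sum over the states of their $o_\alpha$ in reverse order. At each stage, $o_\alpha$ occurs in exactly one remaining equation. That equation prescribes $z_\alpha(o_\alpha)$, which must be nonzero. By Lemma A.1(ii), or by the bound on the weights of a link, each stage gains a factor $h$.

*Step 5: collecting the factors.* Since $|\pi|=\sum_s1/r_s$ and $c=\sum_s1/\bar r_s$,
$$n^{c-M}k^{|\pi|-c}h^{|\pi|-M}=\eta^{2(M-c)}H^{|\pi|-M}=\eta^M\prod_sf_s,$$
where
$$f_s=\eta^{1/2-2/\bar r_s}H^{1/r_s-1/2}\le1.$$
For $u\ne v$, the contribution of $\pi$ is thus at most
$$C^M\eta^M\prod_B|B|!\ \prod_sf_s\prod_{\alpha\text{ unbalanced}}k^{-\chi_\alpha}\prod_{\alpha\text{ balanced}}h^{\chi_\alpha}.\tag{A.3}$$
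Also $\sum_\pi\prod_B|B|!\le4^M(2M)!\le(CM^2)^M$, because every partition into ordered classes arises by cutting a permutation of the slots.

For (i) there is one copy, and it is always selected. Off the diagonal we therefore gain $k^{-1}\le h$ in Step 3 or $h$ in Step 4. This gives $w_{\mathbb EQ}(z)\le h(Cm^2\eta)^m$ for $z\ne0$. Furthermore, the weighted count of states and forest increments depends on $(u,v)$ only through the left side of (A.2). Summing over $v-u$ removes this equation and gives $\sum_zw_{\mathbb EQ}(z)\le(Cm^2\eta)^m$.

For (ii) it remains to bound the last three products in (A.3) by $k^{-\ell/2}$. We assign disjoint sets of slots to the copies, so that each copy contributes at most $k^{-1/2}$. There are four cases, and we use (A.1) throughout.

1. *The copy $\alpha$ is unbalanced, and at some class it is the only copy with nonzero $\partial_\alpha$.* Take this class as $B_\alpha$. Then $\chi_\alpha=1$, and no slots are needed.

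2. *The copy is unbalanced and case 1 does not apply.* Let $B_\alpha$ be a smallest class with $\partial_\alpha(B_\alpha)\ne0$, of size $r$. Its component contains another class on which $\partial_\alpha$ is nonzero, so it has at least $2r$ slots. Assign one slot of $\alpha$ from each of the two classes. The contribution is at most
$$(\eta/H)^{1-2/r}k^{-1/r}\le k^{-1/2}.$$

3. *The copy is balanced and $r=r_\alpha\ge4$.* Assign two of its slots from a class of size $r$. Since $\chi_\alpha\ge2/r$, the contribution is at most
$$\eta^{1-4/r}H^{2/r-1}h^{2/r}=(\eta/H)^{1-4/r}k^{-2/r}\le k^{-1/2}.$$

4. *The copy is balanced and $r_\alpha\le3$.* By (c), $r_\alpha=3$, so $\chi_\alpha=1$. Assign all three slots of a class of size three that meets $\alpha$. Two of them belong to $\alpha$. The third belongs to a copy covered by case 1, so it is not assigned elsewhere. The contribution is at most $hH^{-1/2}\le k^{-1/2}$.

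Hence $\mathbb E(R-\mathbb ER)^\ell\le(CM^2\eta)^Mk^{-\ell/2}$, which is (ii). ∎

Let $\theta$ be block row $0$ of $I-\Sigma G$. For $a=(i,j,u)$, let $R_{m,a}$ be the $(i,j)$ entry of block $u$ of $\theta(\Delta G)^m$, and put
$$Z_a=n^{-1/2}\sum_t\big(x_{i,t}x_{j,t-u}-\gamma_{ij}(u)\big).$$

**Lemma A.5.** *Uniformly in all indices and all integers $\ell\ge2$,*

*(i) $\operatorname{cov}(Z_a,Z_{a'})=\mu_a1_{\{a=a'\}}+O(h)$;*

*(ii) $|\operatorname{cum}(Z_{a_1},\dots,Z_{a_\ell})|\le(C\ell^2)^\ell(Th)^{1-\ell/2}$ and $|Z_a|_\ell\le C\ell^2$;*

*(iii) $|\bar x_{j,u}|_\ell\le C\ell/\sqrt n$ and $|\sqrt n\,R_{1,a}-Z_a/p_j|_\ell\le C\ell^2\sqrt h$.*

*Proof.* The covariance in (i) is the sum over $|t|<n$, with weights $1-|t|/n$, of
$$\gamma_{ii'}(t)\gamma_{jj'}(t-u+u')+\gamma_{ij'}(t+u')\gamma_{ji'}(t-u)+\operatorname{cum}(x_{i,t},x_{j,t-u},x_{i',0},x_{j',-u'}).$$
In the two products, the terms that contain $q^h$ sum to $O(h)$. Since $u,u'\ge1$, the other terms give $p_ip_j1_{\{a=a'\}}$. Lemma A.1(iii) completes the proof of (i).

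For the moment bounds it suffices to consider even $\ell$. In (ii), expand $\mathbb E\prod_lZ_{a_l}$ as in Step 1 of the preceding proof, with $\ell$ brackets. The lag in each bracket is now fixed. Given the states of the classes, one time in each component therefore determines all times.

Apart from the factors $C^{|B|}|B|!$, a component with $M'$ brackets and $b$ classes contributes at most $n^{1-M'/2}h^{b-M'}$. If $b=1$, Lemma A.1(ii) gives a further factor $h$, because the lags are nonzero. In either case the contribution is at most $(nh^2)^{1-M'/2}\le1$. Summing over partitions gives the moment bound. The cumulant is the sum over the partitions with a single component (Brillinger, 1981, Theorem 2.3.2), which gives the other bound.

By Lemma A.1(i) and $nh\ge1$, the $r$th cumulant of $\sqrt n\,\bar x_{j,u}$ is at most $C^rr!$. This proves the first bound in (iii).

By Lemma A.3(i), $\theta_0=I$, and the blocks $\theta_v$ with $v\ge1$ are $O(h)$ with bounded sum of norms. The same lemma shows that each entry of $(\theta\Delta G)_u-\Delta_{0u}D^{-1}$ is a sum of $d^2$ terms $\sum_{v,w}c_{vw}(\Delta_{vw})_{i'j'}$, where
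$$\sum_{v,w}|c_{vw}|\le C,\qquad\max_z\sum_{w-v=z}|c_{vw}|\le Ch.$$
Multiply such a term by $\sqrt n$ and expand its $\ell$th moment. Fix a partition, the states of the classes and of the links $W$, and the pairs $(v,w)$ on a spanning forest. This determines $w-v$ on each of the other $\ell-|\pi|+c$ edges. Apart from $C^\ell\prod_B|B|!$, the contribution of the partition is at most
$$n^{c-\ell/2}\,h^{|\pi|-\ell}\,h^{\ell-|\pi|+c}=n^{-\ell/2}(nh)^c\le h^{\ell/2},$$
because $c\le\ell/2$. Finally,
$$Z_a-\sqrt n\,(\Delta_{0u})_{ij}=\sqrt n\,(\bar x_{i,0}\bar x_{j,u}-\mathbb E\bar x_{i,0}\bar x_{j,u}),$$
and the norm $|\cdot|_\ell$ of the right side is at most $C\ell^2/\sqrt n\le C\ell^2\sqrt h$. ∎

The last lemma is a version of the method of cumulants (Saulis and Statulevičius, 1991). Let $X_a=Z_a/\sqrt{\mu_a}$ and $\vartheta=\log^{-2}T$. Let $\zeta_a$ be independent standard normal variables, independent of $N$, and put $\tilde X_a=(X_a+\vartheta\zeta_a)/\sqrt{1+\vartheta^2}$.

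**Lemma A.6.** *Assume (3.2) and fix $r$. Uniformly in distinct $a_1,\dots,a_r$ and Borel sets $B\subseteq\mathbb R^r$,*
$$\mathbb P\big((\tilde X_{a_1},\dots,\tilde X_{a_r})\in B\big)=(1+o(1))\,\mathcal N(0,I_r)(B)+O(T^{-2r-1}).$$

*Proof.* In this proof constants may depend on $r$. Put $X=(X_{a_l})_{l\le r}$, $L=\log^3T$ and $J=2\lceil3rL^2\rceil$. For $z\in\mathbb C^r$ let
$$\Psi(z)=\exp\sum_{\ell=2}^J\frac{\operatorname{cum}_\ell(z^\top X)}{\ell!},$$
where cumulants are extended multilinearly. Suppose $\max_l|z_l|\le2L$. By Lemma A.5, the term $\ell=2$ equals $z^\top z/2+O(hL^2)$, and a term with $\ell\ge3$ has modulus at most
$$(C\ell L)^3(Th)^{-1/2}\big(CJL/\sqrt{Th}\big)^{\ell-3}.$$
Since $JL=O(L^3)=o(\sqrt{Th})$, we obtain, uniformly in such $z$,
$$\Psi(z)=\exp\big(z^\top z/2+o(1)\big).\tag{A.4}$$

Let $t\in[-L,L]^r$. By Cauchy's inequality on $|y|=2$, the $\ell$th Taylor coefficient of $y\mapsto\Psi(yt)$ has modulus at most $2^{-\ell}e^{2rL^2+1}$. For $\ell\le J$ this coefficient equals $\mathbb E(t^\top X)^\ell/\ell!$. As $J$ is even, Taylor's formula gives
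$$|\mathbb Ee^{\mathrm it^\top X}-\Psi(\mathrm it)|\le3\cdot2^{-J}e^{2rL^2+1}\le Ce^{-L^2}.$$
By Fourier inversion and $\vartheta L=\log T$, the density of $(X_{a_l}+\vartheta\zeta_{a_l})_l$ at $x$ is
$$(2\pi)^{-r}\int_{[-L,L]^r}\Psi(\mathrm it)\,e^{-\vartheta^2t^\top t/2-\mathrm it^\top x}\,dt+O\big(e^{-(\log T)^2/3}\big).$$

For $x\in[-L,L]^r$, shift the contour by $-\mathrm ix/(1+\vartheta^2)$, one coordinate at a time. By (A.4), the integrand is $O(e^{-L^2/2})$ on the connecting sides. On the shifted cube, at the point with real part $y$, it equals
$$(1+o(1))\exp\Big(-\frac{(1+\vartheta^2)\|y\|^2}2-\frac{\|x\|^2}{2(1+\vartheta^2)}\Big).$$
On $[-L,L]^r$ the density is therefore $1+o(1)$ times that of $\mathcal N(0,(1+\vartheta^2)I_r)$, up to an error $O(e^{-(\log T)^2/3})$. By $|X_a|_\ell\le C\ell^2$ and Markov's inequality, both laws give mass $O(e^{-\sqrt L/C})$ to the complement of the cube. These errors are smaller than every power of $T$. ∎

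*Proof of Theorem 3.1.* We first derive a stochastic expansion. For even $m$, Lemma A.4(i) gives
$$\mathbb E\|\Delta\|^m\le\mathbb E\operatorname{tr}\Delta^m\le d(k+1)(Cm^2\eta)^m.$$
Taking $m=2\lceil\log T\rceil$, we find that $\|\Delta\|\le C\eta\log^2T=o(1)$ with probability tending to one. On this event $(S_{uv})_{1\le u,v\le k}$ is invertible, so the least squares solution is unique.

Put $\hat\theta=(I,-h\hat\phi_1,\dots,-h\hat\phi_k)$. The normal equations state that $\hat\theta SG=0$, and by definition $\theta\Sigma G=0$. Since block $0$ of $\hat\theta-\theta$ vanishes,
$$\hat\theta-\theta=(\hat\theta-\theta)\Sigma G=-\hat\theta\Delta G.$$
Thus $\hat\theta=\theta\sum_{m\ge0}(-\Delta G)^m$, that is,
$$h\hat\phi_a=\big((\Sigma G)_{0u}\big)_{ij}+\sum_{m\ge1}(-1)^{m-1}R_{m,a}.$$
Let $m_0=\lceil\log T\rceil$, and define $b_a$ by
$$h(\bar\phi_a+b_a)=\big((\Sigma G)_{0u}\big)_{ij}+\sum_{m=2}^{m_0}(-1)^{m-1}\mathbb ER_{m,a}.$$
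Since $\sum_{m=2}^{m_0}(Cm^2\eta)^m=O(\eta^2)=O(H/T)$, both bounds on $b_a$ follow from Lemmas A.3 and A.4(i).

Let $\eta_*=C_*\eta\log^2T$ with a sufficiently large constant $C_*$. For $2\le m\le m_0$ apply Lemma A.4(ii) with $\ell=2\lceil2m^{-1}\log T\rceil$, so that $4\log T\le m\ell\le7\log T$. Markov's inequality gives
$$\mathbb P\big(|R_{m,a}-\mathbb ER_{m,a}|>\eta_*^mk^{-1/2}\big)\le e^{-m\ell}\le T^{-4}.$$
There are only $O(T^2\log T)$ such pairs $(m,a)$. For $m>m_0$, the bound on $\|\Delta\|$ gives $|R_{m,a}|\le(\eta_*/e)^m\le\eta_*^mk^{-1/2}$. Summing over $m\ge2$ and using Lemma A.5(iii), we obtain
$$h\sqrt n\,(\hat\phi_a-\bar\phi_a-b_a)=Z_a/p_j+U_a+V_a,\tag{A.5}$$
where
$$|U_a|_\ell\le C\ell^2\sqrt h,\qquad\max_a|V_a|=O_P(\eta\log^4T)=o_P(\log^{-1/2}T).$$
Moreover, $h\sqrt n=\sqrt{Th}\,(1+O(H/T))$.

*Assertion (i).* By Lemma A.5, all cumulants of $(X_{a_1},\dots,X_{a_r})$ converge to those of $\mathcal N(0,I_r)$. The claim follows from (A.5).

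*Assertion (ii).* The convergence just proved holds for every sequence of indices, and all moments of $X_a$ are bounded. Hence, uniformly in $a\ne a'$,
$$\mathbb E|Z_a|^r-\mu_a^{r/2}\mathbb E|\zeta|^r\to0,\qquad\operatorname{cov}(|Z_a|^r,|Z_{a'}|^r)\to0.$$
Also $k^{-1}\sum_u|\mu_{iju}-p_ip_j|\le\|q\|_1/H\to0$. By Chebyshev's inequality, $k^{-1}\sum_u|Z_{iju}|^r$ tends to $(p_ip_j)^{r/2}\mathbb E|\zeta|^r$ in probability. By Minkowski's inequality, the terms $U_a$ and $V_a$ in (A.5) do not affect the limit.

*Assertion (iii).* We first prove the limit law for $\max_{a\in\mathcal A}|\tilde X_a|$. Let $K=|\mathcal A|\le d^2T^2$, and let $x_T$ be any sequence. If $K$ stays bounded, Lemma A.6 applies directly. Otherwise, passing to subsequences, we may assume that $K\to\infty$ and $K\,\mathbb P(|\zeta|>x_T)\to\lambda\in[0,\infty]$.

If $\lambda<\infty$, Lemma A.6 shows that the $r$th factorial moment of $\#\{a\in\mathcal A:|\tilde X_a|>x_T\}$ tends to $\lambda^r$ for every $r$. This count is then asymptotically Poisson. The probability that it vanishes tends to $e^{-\lambda}$, as does $F_K(x_T)$. The case $\lambda=\infty$ follows by monotonicity.

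Next we transfer this law to $\xi_a$. If at most $d^2T^2$ variables satisfy $|\cdot|_\ell\le c_T\ell^2$ for all $\ell$, their maximum is $O_P(c_T\log^2T)$, as one sees by taking $\ell=\lceil\log T\rceil$. Therefore (A.5) and (3.2) give
$$\max_a|\xi_a-\tilde X_a|=O_P\big(\sqrt h\log^2T+\eta\log^4T+\vartheta\sqrt{\log T}\big)=o_P(\log^{-1/2}T).$$
By (3.3), the limit law also holds for $\max_{a\in\mathcal A}|\xi_a|$.

*Estimated variances.* Substituting $Y_t=hp+\sqrt h\,x_t$ gives
$$\frac1{nh^2}\sum_tY_{i,t}Y_{j,t-u}-\mu_a=\frac{Z_a}{h\sqrt n}+\frac{p_i\bar x_{j,u}+p_j\bar x_{i,0}}{\sqrt h}.$$
By Lemma A.5, the norm $|\cdot|_\ell$ of the right side is at most $C\ell^2/\sqrt{Th}$. Also $N_j(T)/T=p_j+O_P(T^{-1/2})$. Hence $\hat\sigma_a/\sigma_a\to1$ in probability along every sequence of indices, which suffices for (i). Under (3.2),
$$\max_a|\hat\sigma_a/\sigma_a-1|=O_P\big((Th)^{-1/2}\log^2T+H/T\big)=o_P(1/\log T).$$
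Since $\max_a|\xi_a|=O_P(\sqrt{\log T})$, another application of (3.3) completes the proof. ∎

## References

Alon, N. and Spencer, J. H. (2008). *The Probabilistic Method*, 3rd ed. Wiley.

Bacry, E. and Muzy, J.-F. (2016). First- and second-order statistics characterization of Hawkes processes and non-parametric estimation. *IEEE Trans. Inform. Theory* 62, 2184–2202.

Berk, K. N. (1974). Consistent autoregressive spectral estimates. *Ann. Statist.* 2, 489–502.

Böttcher, A. and Silbermann, B. (1999). *Introduction to Large Truncated Toeplitz Matrices*. Springer.

Brillinger, D. R. (1976). Estimation of the second-order intensities of a bivariate stationary point process. *J. Roy. Statist. Soc. B* 38, 60–66.

Brillinger, D. R. (1981). *Time Series: Data Analysis and Theory*. Holden-Day.

Bryc, W., Dembo, A. and Jiang, T. (2006). Spectral measure of large random Hankel, Markov and Toeplitz matrices. *Ann. Probab.* 34, 1–38.

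Donnet, S., Rivoirard, V. and Rousseau, J. (2020). Nonparametric Bayesian estimation for multivariate Hawkes processes. *Ann. Statist.* 48, 2698–2727.

Duverger, M. and Rousseau, J. (2026). The Bernstein–von Mises theorem and efficiency for semiparametric inference in multivariate Hawkes processes. arXiv:2603.23655.

Eichler, M., Dahlhaus, R. and Dueck, J. (2017). Graphical modeling for multivariate Hawkes processes with nonparametric link functions. *J. Time Ser. Anal.* 38, 225–242. arXiv:1605.06759.

Hansen, N. R., Reynaud-Bouret, P. and Rivoirard, V. (2015). Lasso and probabilistic inequalities for multivariate point processes. *Bernoulli* 21, 83–143.

Hawkes, A. G. (1971). Point spectra of some mutually exciting point processes. *J. Roy. Statist. Soc. B* 33, 438–443.

Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. *J. Appl. Probab.* 11, 493–503.

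Jirak, M. (2012). Simultaneous confidence bands for Yule–Walker estimators and order selection. *Ann. Statist.* 40, 494–528.

Jovanović, S., Hertz, J. and Rotter, S. (2015). Cumulants of Hawkes point processes. *Phys. Rev. E* 91, 042802.

Kirchner, M. (2017). An estimation procedure for the Hawkes process. *Quant. Finance* 17, 571–595.

Lewis, R. and Reinsel, G. C. (1985). Prediction of multivariate time series by autoregressive model fitting. *J. Multivariate Anal.* 16, 393–411.

Lotz, A. (2024). A sparsity test for multivariate Hawkes processes. arXiv:2405.08640.

Reynaud-Bouret, P. and Schbath, S. (2010). Adaptive estimation for Hawkes processes; application to genome analysis. *Ann. Statist.* 38, 2781–2822.

Saulis, L. and Statulevičius, V. A. (1991). *Limit Theorems for Large Deviations*. Kluwer.

Wang, X., Kolar, M. and Shojaie, A. (2020). Statistical inference for networks of high-dimensional point processes. arXiv:2007.07448.
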